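# Non-convergence and worst-case trajectory length of the proximal memory gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Pesquet and Repetti stated that their proximal Majorize-Minimize memory gradient algorithm converges with finite length, under assumptions that cover every box-constrained least squares problem. We give such a problem, with nine unknowns and a rank-deficient observation matrix, on which the iterates do not converge. The start is feasible, every subproblem has a unique solution, and the failure occurs for all admissible stepsizes. Examples exist for every memory size. For memory one, small stepsizes and a polytope in $\mathbb R^4$, the failure occurs on an open set of starting points. For full-rank least squares with condition number $\kappa$, fixed memory and standard stepsizes, the worst-case trajectory length, normalized by the initial gap, is $\Theta(\sqrt\kappa)$. This order is attained on a box of fixed dimension.

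## Outline

1. Context
2. Iterative minimization
3. Proposed construction
4. Convergence results
5. Application to $\ell_2$-$\ell_0$ restoration
6. Conclusion

## 1. Context

### Image restoration

An image is to be estimated from data $y$ acquired through a matrix $H$. The criterion of [Chouzenoux12] combines a fidelity term, smooth penalties and a convex term $\Psi_0$, typically the indicator of a box. We study its simplest case,
$$G(x)=F(x)+\Psi_0(x),\qquad F(x)=\tfrac12\|Hx-y\|^2. \tag{1}$$

Theorem 2 of [Chouzenoux12] asserts that the proximal Majorize-Minimize (MM) memory gradient iterates converge and have finite length. It allows $\operatorname{Ker}H\neq\{0\}$ when $\operatorname{dom}\Psi_0$ is bounded. We ask whether this holds, and how long the trajectory can be.

### Earlier work

**Convergence.** The analyses of the smooth algorithm in [Chouzenoux13, Chouzenoux16] use uniformly positive definite majorants. The framework of [Attouch13] requires a decrease proportional to the squared step length.

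**Counterexamples.** Convex examples of non-convergence are known for exact line search and coordinate descent [Bolte22], and for the Frank–Wolfe method [Bolte24]. Their main tool is the interpolation of specially designed convex functions. The lower bounds of [Kuruzov26] concern the rate of smooth subspace methods.

**Length.** Forward-Backward sequences for convex problems are self-contracted when the stepsize is at most the inverse Lipschitz constant [Böhm22]. Their length is thus at most their diameter times a dimensional constant [Daniilidis15]. For gradient descent on quadratics in $\mathbb R^N$, the worst ratio of length to initial distance has order $\min\{\sqrt N,\sqrt{\log\kappa}\}$ [Gupta21].

### Contributions

- Theorem 1 disproves both conclusions of [Chouzenoux12, Theorem 2] as stated, with a singular $H$ and a box.
- Theorem 2 obtains an open set of bad starting points, for memory one, a polytope and small stepsizes.
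- Theorem 3 gives matching bounds on the length when $H$ is injective.

I know of no earlier non-convergence example or length lower bound for this algorithm. Self-similar trajectories of conjugate gradient methods go back to [Crowder72]. The proofs also borrow the diagonal scaling of [Fisher58], Naimark's dilation of a tight frame, and the usual Łojasiewicz telescoping argument.

## 2. Iterative minimization

### Algorithm

For (1), the MM majorant with curvature $H^\top H$ equals $F$. The number $J\ge1$ of inner iterations therefore has no effect, and the algorithm takes the following form.

> **Proximal memory gradient algorithm with memory $M$.** For $k\ge0$:
>
> 1. $\bar x_k=\operatorname{prox}_{\gamma_k\Psi_0}(x_k-\gamma_k\nabla F(x_k))$.
> 2. $x_{k+1}$ minimizes $G$ over $\operatorname{aff}\{x_{\max(0,k-M)},\dots,x_k,\bar x_k\}$.

The case $M=1$ is the exact algorithm of [Chouzenoux12]. Larger $M$ gives its super-memory version.

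### Assumptions

Stepsizes are called *admissible* if
$$0<\underline\gamma\le\gamma_k\le\overline\gamma<\|H\|^{-2}.$$
With such stepsizes, Assumptions ①–⑥ of [Chouzenoux12] hold whenever $\Psi_0$ is the indicator of a nonempty polytope. In particular, the domain is bounded. The Łojasiewicz inequality holds because $G$ is semi-algebraic and continuous on its compact domain [Bolte07].

## 3. Proposed construction

The iterates will visit the edges of a thin polyhedral cone in cyclic order while approaching its apex. The memory coefficients over one cycle will have product $-1$, so that a velocity along $\operatorname{Ker}H$ is reversed at each cycle and never damped. One more constraint will create this velocity during the first two iterations.

Fix $M\ge1$. Put $n=3$ if $M=1$, and $n=M+3$ otherwise. Let $(e_k)$ be the canonical basis of $\mathbb R^n$, indexed modulo $n$. We write $|u|$ for the $\ell_1$ norm and $\varphi(u)$ for the sum of the coordinates. The letters $c,C$ denote positive constants that depend only on $M$ and may change between lines.

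### 3.1 A periodic recurrence

**Lemma 1.** *There are $n$-periodic sequences $(b_k)$ and $(d_k)$ such that:*

*(i) $b_1<0$, $b_k>0$ for $k\not\equiv1$, and $b_1\cdots b_n=-1$;*

*(ii) $d_k>0$ and $a_k^0:=d_k-b_kd_{k-1}>0$;*

*(iii) the operator $R_0$ defined by*
$$a_k^0R_0e_k=(1+b_k)e_k-e_{k+1}-b_ke_{k-1}$$
*has the eigenvalue $0$ and $n-1$ distinct positive eigenvalues.*

*Proof.* For $n=3$, take
$$(b_0,b_1,b_2)=(\tfrac14,-1,4),\qquad(d_0,d_1,d_2)=(\tfrac34,\tfrac14,2).$$
Then $(a_0^0,a_1^0,a_2^0)=(\frac14,1,1)$, and in the basis $(e_0,e_1,e_2)$,
$$R_0=\begin{pmatrix}5&1&-1\\-4&0&-4\\-1&-1&5\end{pmatrix}.$$
Its eigenvalues are $0,4,6$.

For larger $n$, put $s_1=-2^{n-1}/(1+2^{n-1})$ and $s_k=1$ for $k\not\equiv1$. Given positive $d_k$, set
$$b_k=\frac{s_k}{1+s_k}\,\frac{d_k}{d_{k-1}}.$$
Then $a_k^0=d_k/(1+s_k)$, and (i) and (ii) hold.

We have $R_0=\Delta D^{-1}S$, where $D=\operatorname{Diag}(d_k)$, $\Delta e_k=e_k-e_{k+1}$ and $Se_k=(1+s_k)e_k-s_ke_{k-1}$. Thus $R_0$ has the characteristic polynomial of $D^{-1}S\Delta$. The matrix $S\Delta$ is singular, and
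$$S\Delta e_k=(1+s_k+s_{k+1})e_k-s_ke_{k-1}-(1+s_{k+1})e_{k+1}.$$

Order the indices as $2,3,\dots,n-1,1,0$. The leading principal minors of $S\Delta$ are then $m_i=2^{i+1}-1$ for $0\le i\le n-2$, and
$$m_{n-1}=(2+s_1)(2^{n-1}-1)-2(2^{n-2}-1)>0.$$
Give the $i$th index in this order the value $d_k=\Lambda^i$. As $\Lambda\to\infty$, the characteristic polynomial divided by its variable $\lambda$ is
$$\sum_{i=0}^{n-1}(-1)^i(m_i+o(1))\Lambda^{-i(i+1)/2}\lambda^{n-1-i}.$$
At $\lambda=\Lambda^{-j-1/2}$, $0\le j\le n-1$, the term $i=j$ dominates. The signs at these $n$ points therefore alternate for large $\Lambda$, which proves (iii). ∎

### 3.2 The constraint cone

Fix the sequences just constructed. Define $(h_k)_{k\in\mathbb Z}$ by $h_1=0$ and $h_{k+1}=h_k+d_k$.

**Lemma 2.** *There are linear forms $\ell_k$, $n$-periodic in $k$, with*
$$\ell_k(e_j)=h_j-h_k\qquad(k-M-1\le j\le k),$$
*and a vector $e_*$ with $\varphi(e_*)=1$, such that the cone $K$ generated by $e_0,\dots,e_{n-1},e_*$ has the following properties.*

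*(i) $\ell_k$ is negative at every generator other than $e_k$.*

*(ii) $K$ is defined by $2n-2$ linear inequalities.*

*(iii) The points $e_1-\rho R_0e_1$ and $e_1+\rho(e_2-e_3)$ are interior to $K$ for all small $\rho>0$.*

*Proof.* The prescribed values concern $M+2$ distinct basis vectors, and are negative except at $e_k$. Put $L=2\max\{1,|b_1|\}$ and, for $0<\tau<1$,
$$e_*=e_1+\tau\Big(e_2-e_1-L\sum_{j\not\equiv1,2}(e_j-e_1)\Big).$$

If $M=1$, then $\ell_1(e_*)=\tau(-\frac{11}4+\frac32)<0$. If $M\ge2$, the values $\ell_k(e_{k+1})$ are still free, and we take them negative enough that $\ell_1(e_*)<0$. For $k\not\equiv1$ we have $\ell_k(e_1)<0$, so $\ell_k(e_*)<0$ for small $\tau$. This proves (i).

Let $\chi>0$ be the $e_1$-coordinate of $e_*$. A vector $u$ lies in $K$ exactly when $u-se_*$ has nonnegative coordinates for some $s\ge0$, that is, when
$$\max\Big\{0,\ \max_{j\not\equiv1,2}\frac{-u^{(j)}}{\tau L}\Big\}\le\min\Big\{\frac{u^{(1)}}\chi,\frac{u^{(2)}}\tau\Big\}.$$
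These are $2(n-1)$ inequalities. They are strict at the points in (iii), because $L>\max\{1,|b_1|\}$. ∎

### 3.3 Reference trajectory

We use positive parameters $\rho,t,T,r,\varepsilon$, chosen **in this order**, each small enough in terms of $M$ and the preceding ones. The first four thus depend only on $M$. Let $\eta\in\{0,\varepsilon\}$.

Set
$$\varphi_k=\exp(-\varepsilon h_k),\qquad u_k=\varphi_ke_k,\qquad a_k=\frac{(\varphi_k-\varphi_{k+1})-b_k(\varphi_{k-1}-\varphi_k)}{\varepsilon\varphi_k},$$
and define $R$ by
$$a_kRu_k=(1+b_k)u_k-u_{k+1}-b_ku_{k-1}. \tag{2}$$
This definition is consistent because $(a_k)$ is $n$-periodic and $u_{k+n}$ is a fixed multiple of $u_k$.

We have $\varphi\circ R=\varepsilon\varphi$. Also $a_k\to a_k^0$ and $R\to R_0$ as $\varepsilon\to0$. By Lemma 1, the other eigenvalues of $R$ are real, distinct and bounded below by a positive constant. Let $\pi_2,\dots,\pi_n$ be corresponding left eigenvectors.

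On $Y=\mathbb R^n\times\mathbb R$, with points $p=(u,v)$, use the Euclidean norm
$$\|p\|^2=\varphi(u)^2+\sigma^2\sum_{i=2}^n\pi_i(u)^2+v^2.$$
The parameter $\sigma>0$ will be chosen last. For every $\sigma$, the operator $\mathcal R(u,v)=(Ru,\eta v)$ is self-adjoint, with least eigenvalue $\eta$. It is the gradient of $f(p)=\frac12\langle p,\mathcal Rp\rangle$. Linear forms on $\mathbb R^n$ act on $Y$ through $u$.

Define
$$v_1=\rho r\sqrt\varepsilon,\qquad v_2=\frac{(1+\rho b_2)r\sqrt\varepsilon}{b_2-\eta a_2},\qquad v_{k+1}=(1-\eta a_k)v_k+b_k(v_k-v_{k-1}).$$
The points $p_k=(u_k,v_k)$ then satisfy
$$p_{k+1}=p_k-a_k\mathcal Rp_k+b_k(p_k-p_{k-1})\qquad(k\ge2). \tag{3}$$
We will follow them on the index set
$$I=\{k\ge2\}\ \text{ if }\eta=0,\qquad I=\{2\le k\le T/\varepsilon\}\ \text{ if }\eta=\varepsilon.$$

Finally, put
$$z=p_1+\rho(p_2-p_3),\qquad g=\mathcal Rz,\qquad g'=(\mathrm{Id}-t\mathcal R)^{-1}g.$$
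Since $v_3-v_2=r\sqrt\varepsilon$, these three vectors have last coordinate zero. Moreover $g'=\mathcal R(z+tg')$. None of the vectors defined here depends on $\sigma$.

**Lemma 3.**

*(i) The eigenvalues of $\mathcal R$ are less than $1/t$. We have $u_k-\gamma Ru_k\in K$ for $0\le\gamma\le t$. The points $z+sg$ and $z+sg'$ are interior to $K\times\mathbb R$ for $|s|\le2t$.*

*(ii) For $k\in I\cup\{1\}$,*
$$cr\sqrt\varepsilon\le v_k\le Cr\sqrt\varepsilon,\qquad|v_{k+1}-v_k|\ge cr\sqrt\varepsilon,$$
*with $c,C$ independent of $r$. If $\eta=0$, then $(v_k)$ is $2n$-periodic. If $\eta=\varepsilon$, then $\varphi_k\ge\frac12$ on $I$.*

*Proof.* (i) The eigenvalue bound holds for small $t$. For $k\not\equiv1$, (2) makes $u_k-\gamma Ru_k$ a convex combination of $u_{k-1},u_k,u_{k+1}$ when $\gamma\le a_k/(1+b_k)$. For $k\equiv1$, use Lemma 2(iii), the limit $R\to R_0$ and convexity.

As $\varepsilon\to0$, the $u$-component of $z$ tends to the interior point $e_1+\rho(e_2-e_3)$, while $g$ and $g'$ stay bounded. This gives the last assertion for small $t$.

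(ii) Consider the recurrence
$$\xi_{k+1}-\xi_k=b_k(\xi_k-\xi_{k-1}). \tag{4}$$
By Lemma 1(i), its increments are multiplied by $-1$ every $n$ steps. Hence every solution is $2n$-periodic.

For $\eta=0$, the sequence $v_k/(r\sqrt\varepsilon)$ solves (4). It starts at $\rho$, increases strictly for $n$ steps, and decreases strictly back to $\rho$. This proves the bounds.

For $\eta=\varepsilon$, the transfer matrix over $2n$ steps is $\mathrm{Id}+O(\varepsilon)$. Up to index $T/\varepsilon+1$, the normalized sequence therefore differs from the preceding one by $O(T+\varepsilon)$. A small $T$ preserves the bounds and ensures $\varphi_k\ge\frac12$. ∎

### 3.4 Optimality in the search spaces

For $k\in I$, define
$$S_k=\begin{cases}\operatorname{aff}\{z,p_2,\dots,p_k\}+\mathbb Rg,&k\le M+1,\\ \operatorname{aff}\{p_{k-M-1},\dots,p_k\},&k\ge M+2.\end{cases}$$
For $p\in S_k$, let $\mu(p)$ be the coefficient of $g$ in the first case, and zero in the second. The next proof shows that this coefficient is unique. Define $S'_k$ likewise, with $g'$ in place of $g$.

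**Lemma 4.** *For all small $\sigma$, all $k\in I$, and all $p=(u,v)\in S_k$ with $u\in K$,*
$$\langle\mathcal Rp_k,p-p_k\rangle\ge c_1\varepsilon^2\varphi_k|u-u_k|,\qquad|\mu(p)|\le C_1|u-u_k|. \tag{5}$$
*Here $c_1,C_1>0$ depend only on $M$. Moreover, $u=u_k$ implies $p=p_k$. The same statements hold for $S'_k$.*

*Proof.* We first find a form $\ell$ close to $\ell_k$ such that
$$\ell(e_k)=0,\qquad\varphi+\varepsilon\ell=\varphi_k\ \text{ on }S_k. \tag{6}$$

If $k\ge M+2$, set
$$\ell(e_j)=\frac{\varphi_k/\varphi_j-1}{\varepsilon} \tag{7}$$
for $k-M-1\le j\le k$, and $\ell=\ell_k$ on any remaining basis vector. Then $\ell\to\ell_k$ as $\varepsilon\to0$, uniformly in $k$ by periodicity.

If $k\le M+1$, impose (7) for $2\le j\le k$, set $\ell(e_j)=\ell_k(e_j)$ for $k<j\le n-1$, and require
$$\ell(z)=\frac{\varphi_k-\varphi(z)}\varepsilon,\qquad\ell(g)=-\frac{\varphi(g)}\varepsilon.$$
As $(\rho,t,\varepsilon)\to0$, the last two equations tend to $\ell(e_1)=h_1-h_k$ and $\ell(R_0e_1)=-1$. The limits are the same with $g'$.

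The vectors $e_1,\dots,e_{n-1},R_0e_1$ form a basis because $b_1\ne0$, and
$$\ell_k(R_0e_1)=(-d_1+b_1d_0)/a_1^0=-1.$$
Thus the limiting system is nonsingular and has solution $\ell_k$. Again $\ell$ is close to $\ell_k$.

By Lemma 2(i), $\ell\le-c$ at every generator other than $e_k$. Expanding $u$ in the generators and using (6) gives
$$\varphi(u)-\varphi_k=-\varepsilon\ell(u)\ge c\varepsilon|u-\varphi(u)e_k|.$$
Since $|u-u_k|\le|u-\varphi(u)e_k|+\varphi(u)-\varphi_k$, we obtain
$$\varphi(u)-\varphi_k\ge c\varepsilon|u-u_k|. \tag{8}$$

Now expand $p-p_k$ in the directions defining $S_k$: the vectors $p_j-p_k$, $j<k$, together with $z-p_k$ and $g$ if $k\le M+1$. Their $u$-components are linearly independent, by the choice of $n$ and the basis above.

If $k\le M+1$ or $\eta=\varepsilon$, the coefficients are bounded by $C|u-u_k|$, since then $\varphi_k\ge\frac12$. This bounds $\mu(p)$. By Lemma 3(ii), it also gives
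$$\eta|v_k(v-v_k)|\le Cr^2\varepsilon^2\varphi_k|u-u_k|.$$
Together with (8), this yields
$$\langle\mathcal Rp_k,p-p_k\rangle\ge\big(c\varepsilon^2-Cr^2\varepsilon^2-C_\varepsilon\sigma^2\big)\varphi_k|u-u_k|,$$
where $C_\varepsilon$ is independent of $k$ and $\sigma$. Choosing $r$ and then $\sigma$ small proves (5). ∎

### 3.5 Initialization

**Lemma 5.** *Let $\theta\in\{\frac12,1\}$. There are $\sigma,B>0$ and $0<\alpha\le2B$ such that Lemma 4 holds and the vector*
$$w=p_2-z+\alpha g-Bg'$$
*satisfies the following.*

*(i) $\langle w,g\rangle>0$, $\langle g,g'\rangle>0$, and $\|w\|^2=\theta\alpha\langle w,g\rangle$.*

*(ii) $\langle w,p_k-\gamma\mathcal Rp_k-z\rangle$ has a positive lower bound over $k\in I$ and $\gamma\in[0,t]$.*

*(iii) The points $z+\frac tB(p_2-z+\alpha g)$ and $z+\gamma(w/\alpha-g)$, $\gamma\in[0,t]$, are interior to $K\times\mathbb R$.*

*(iv) $C_1|\langle\mathcal Rp_k,w\rangle|/\alpha\le\frac12c_1\varepsilon^2\varphi_k$ for $2\le k\le M+1$.*

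*(v) $\|g\|\le2\varepsilon$ and $f(z+tg')\le\varepsilon$. The points in (iii), and $z+tg'$, $z-\gamma g$, $p_k-\gamma\mathcal Rp_k$ for $k\in I$, $\gamma\in[0,t]$, have norm less than $2$.*

*Proof.* For $\zeta\in(0,1]$, set
$$\alpha=\frac B{1-t\varepsilon}+\frac{\zeta-\varphi(p_2-z)}{\varphi(g)}.$$
Then $\varphi(w)=\zeta$, and the last coordinate of $w$ is $v_2$.

As $B\to\infty$, uniformly in $\zeta$, the ratio $\alpha/B$ tends to $1/(1-t\varepsilon)$. The points in (iii) tend to $z+tg/(1-t\varepsilon)$ and $z-\gamma(1-t\varepsilon)g'$. By Lemma 3(i), (iii) holds for all $B$ above some $B_0$.

We check the other conditions first for the degenerate inner product obtained at $\sigma=0$, which involves only $\varphi$ and $v$.

The bounds in (v) hold with a margin for large $B_0$, because $\varphi(z)=1+O(\varepsilon)$, $\varphi(g)=\varepsilon\varphi(z)$, $\varphi_k\le1$ and $v_k=O(\sqrt\varepsilon)$. The quantity $\langle\mathcal Rp_k,w\rangle=\varepsilon\varphi_k\zeta+\eta v_kv_2$ is bounded independently of $B$ and $\zeta$. Thus (iv) holds strictly after enlarging $B_0$. The two inner products in (i) equal $\zeta\varphi(g)$ and $\varphi(g)\varphi(g')$, and are positive.

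The expression in (ii) is at least $\frac12v_2\inf_Iv_k-2\zeta$. Also,
$$\frac{\|w\|^2}{\alpha\langle w,g\rangle}=\frac{\zeta^2+v_2^2}{\alpha\zeta\varphi(g)}.$$
Choose $\zeta$ so small that (ii) holds and this ratio exceeds $1$ at $B_0$. Then choose $B_1>B_0$ at which the ratio is below $\frac12$.

For $B\in[B_0,B_1]$, all the vectors involved lie in a bounded set independent of $\sigma$. The strict inequalities therefore persist for small $\sigma>0$. The intermediate value theorem gives a $B$ at which the ratio equals $\theta$. ∎

### 3.6 Realization in a box

**Proposition 1.** *Let $N=3n$. There are $H\in\mathbb R^{N\times N}$, $y\in\mathbb R^N$, an affine isometry $\iota:Y\to\mathbb R^N$, and $x_0\in[0,8]^N$ such that the following hold when $\Psi_0$ is the indicator of $[0,8]^N$.*

*(i) The eigenvalues of $H^\top H$ are those of $\mathcal R$, together with copies of $1/t$. Moreover $F\circ\iota=f$ and $G(x_0)\le2\varepsilon$.*

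*(ii) For all stepsizes in $(0,t)$, the algorithm generates $x_1=\iota(z)$ and $x_k=\iota(p_k)$, $k\in I$. Each is the unique solution of its subproblem.*

*Proof.* **The problem.** Apply Lemma 5 with $\theta=\frac12$, and put $q=w/\sqrt{\alpha\langle w,g\rangle}$. Then
$$\|q\|^2=\tfrac12,\qquad\langle q,g\rangle q=w/\alpha.$$
Write $K\times\mathbb R=\{p:\langle q_i,p\rangle\ge0,\ 1\le i\le2n-2\}$. Scale the $q_i$ so that
$$P=\mathrm{Id}-qq^*-\sum_iq_iq_i^*$$
is positive definite. Using orthonormal coordinates in the last block, define
$$\iota(p)=\Big(\langle q,p-z\rangle,\ (\langle q_i,p\rangle)_i,\ P^{1/2}p+4\cdot\mathbf 1\Big)=Ep+o.$$
There are $1+(2n-2)+(n+1)=3n$ coordinates, and $E^*E=\mathrm{Id}$.

For $\|p\|<2$, all coordinates of $\iota(p)$ are below $8$, and the last $n+1$ are positive. Such a point lies in the box exactly when $u\in K$ and $\langle w,p-z\rangle\ge0$.

Take
$$H=\big(E\mathcal RE^*+t^{-1}(\mathrm{Id}-EE^*)\big)^{1/2},\qquad y=Ho.$$
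This gives the stated spectrum, $F\circ\iota=f$, and $\nabla F(\iota(p))=E\mathcal Rp$.

**The starting point.** Let $\mathbf d$ be $-Eg$ with its first coordinate replaced by zero. Then $E^*\mathbf d=w/\alpha-g$. Set
$$x_0=\iota(z)+\frac tB\big(E(p_2-z)-\alpha\mathbf d\big). \tag{9}$$
Its first coordinate is $\frac tB\langle q,p_2-z\rangle$, which lies in $(0,8)$ by Lemma 5(ii) and (v). Its other coordinates are those of $\iota\big(z+\frac tB(p_2-z+\alpha g)\big)$. Hence $x_0$ is feasible.

The definition of $w$ gives $E^*(x_0-\iota(z))=tg'$. Consequently,
$$\nabla F(x_0)=Eg'+t^{-1}(\mathrm{Id}-EE^*)(x_0-\iota(z))=t^{-1}(x_0-\iota(z)). \tag{10}$$
The component of $x_0-\iota(z)$ orthogonal to the range of $E$ has norm at most $(t\alpha/B)\|g\|\le4t\varepsilon$. Thus
$$G(x_0)\le f(z+tg')+8t\varepsilon^2\le2\varepsilon.$$

**First iteration.** By (10), the forward point lies strictly between $x_0$ and $\iota(z)$. The search line leaves the box at $\iota(z)$, where its first coordinate changes sign. The objective is still strictly decreasing there, since
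$$\langle\nabla F(\iota(z)),\iota(z)-x_0\rangle=-t\langle g,g'\rangle<0.$$
So the unique minimizer is $x_1=\iota(z)$.

**Later search spaces.** The point $x_1-\gamma_1Eg$ has a negative first coordinate, and its other coordinates are in range. Hence $\bar x_1=x_1+\gamma_1\mathbf d$. By (9), the search space for $x_2$ is $\iota(\operatorname{aff}\{z,p_2\})+\mathbb R\mathbf d$.

Suppose that $x_j=\iota(p_j)$ for $2\le j<k$, where $k\in I$. By Lemmas 3(i), 5(ii) and 5(v), the forward points at these iterates are feasible, so $\bar x_j=\iota(p_j-\gamma_j\mathcal Rp_j)$. We also have
$$-a_2\mathcal Rp_2=(1+\rho b_2)(p_3-p_2)+b_2(z-p_2),\qquad\operatorname{aff}\{z,p_2,p_3\}=\operatorname{aff}\{p_1,p_2,p_3\}.$$
These identities and (3) show that the search space for $x_k$ is
$$\iota(\operatorname{aff}\{z,p_2,\dots,p_k\})+\mathbb R\mathbf d\quad\text{if }k\le M+1,\qquad\iota(S_k)\quad\text{if }k\ge M+2.$$

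In both cases, its points have the form
$$x=\iota(p)-\mu(p)(\mathbf d+Eg),\qquad p=(u,v)\in S_k.$$
The vector $\mathbf d+Eg$ is supported on the first coordinate. Feasibility of $x$ therefore implies $u\in K$. Lemmas 4 and 5(iv) give
$$\langle\nabla F(\iota(p_k)),x-\iota(p_k)\rangle=\langle\mathcal Rp_k,p-p_k\rangle-\frac{\mu(p)}\alpha\langle\mathcal Rp_k,w\rangle\ge\tfrac12c_1\varepsilon^2\varphi_k|u-u_k|.$$
This is positive unless $x=\iota(p_k)$. That point is feasible, so by convexity it is the unique minimizer. ∎

## 4. Convergence results

### 4.1 Singular observation matrices

**Theorem 1.** *Let $N=9$ if $M=1$, and $N=3M+9$ if $M\ge2$. There are a least squares problem on $[0,1]^N$, with $\dim\operatorname{Ker}H=1$, and a feasible starting point such that, for all admissible stepsizes:*

- *every subproblem has a unique minimizer;*
- *$G(x_k)$ converges geometrically to $\min G=0$;*
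- *$\inf_k\|x_{k+1}-x_k\|>0$.*

*In particular, $(x_k)$ does not converge and has infinite length.*

*Proof.* Apply Proposition 1 with $\eta=0$. Admissible stepsizes are below $\|H\|^{-2}=t$. For $k\ge2$, we have $G(x_k)=f(p_k)=O(\varphi_k^2)$, which tends to zero geometrically. Lemma 3(ii) gives
$$\|x_{k+1}-x_k\|\ge|v_{k+1}-v_k|\ge cr\sqrt\varepsilon.$$
The first two steps are also nonzero. Finally, dividing $y$, $x_0$ and the box by $8$ divides every iterate by $8$. ∎

For $M=1$, this contradicts [Chouzenoux12, Theorem 2]. The step that fails is Lemma 3 of that work, which bounds the decrease from below by a multiple of the squared Euclidean step. Minimizing the majorant controls the step only in the seminorm of its curvature matrix.

**Theorem 2.** *Let $M=1$. There are a least squares problem on a polytope $\mathcal C\subset\mathbb R^4$, with $\operatorname{rank}H=3$, a nonempty open set $U\subset\mathbb R^4$ contained in $\mathcal C$, and $\gamma_*>0$ with the following property. For every $x_0\in U$ and all stepsizes in $(0,\gamma_*]$, the iterates are uniquely defined and do not converge.*

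*Proof.* Take $\eta=0$ and apply Lemma 5 with $\theta=1$. In orthonormal coordinates of $Y$, let $F=f$, $\gamma_*=t/2$, and
$$\mathcal C=\{p\in K\times\mathbb R:\langle w,p-z\rangle\ge0\}\cap[-4,4]^4.$$

*One trajectory.* By Lemma 5(i) and (ii), $B\langle w,g'\rangle=\langle w,p_2-z\rangle>0$. Thus $x_0=z+tg'$ is interior to $\mathcal C$. Its gradient is $g'$. The first line search stops at $x_1=z$, where the line meets the facet with normal $w$ transversally and $f$ is still strictly decreasing.

The projection of $z-\gamma_1g$ onto the corresponding half-space is $z+\gamma_1(w/\alpha-g)$. It satisfies all other constraints strictly, so it equals $\bar x_1$. The next search plane is therefore
$$z+\operatorname{span}\{g',p_2-z\}=S'_2.$$
Lemma 4 gives $x_2=p_2$. The induction in Proposition 1 then gives $x_k=p_k$ for all $k\ge2$.

*Stability of one step.* By (6), each of these search planes is the graph of an affine function over $\{u:(\varphi+\varepsilon\ell)(u)=\varphi_k\}$. The form $\varphi+\varepsilon\ell$ is positive on the four generators of $K$. The section of $K\times\mathbb R$ is thus the convex hull of four points, one over each generating ray, which depend continuously on the plane.

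By (5), the optimality inequalities towards the other three points are strict. After a small perturbation of the plane, the unique minimizer stays over the same ray.

Hence, for starting points near $z+tg'$, the iterates $x_2,x_3$ are near $p_2,p_3$ and lie over the same rays. This is uniform in the stepsizes, which do not affect these search spaces.

*Stability for all time.* Write
$$x_k=(u_k,\omega_k)/\xi_k \tag{11}$$
for $k=2,3$. Extend both $(\xi_k)$ and $(\omega_k)$ by (4), and use (11) to define candidate iterates. Both sequences are $6$-periodic. They are therefore uniformly close to $1$ and $(v_k)$, respectively.

Equations (2) and (4) give
$$\xi_{k+1}(x_{k+1}-x_k)+b_k\xi_{k-1}(x_{k-1}-x_k)=-a_k\xi_k\nabla f(x_k)\qquad(k\ge3).$$
The candidates and their forward points lie in $K\times\mathbb R$ by homogeneity. They satisfy the other constraints by Lemma 5(ii) and (v). Thus each candidate is feasible and lies in the required search plane.

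Since $\eta=0$, the optimality inequalities involve only the $u$-components. They are homogeneous and, up to scale, repeat with period $6$. Only finitely many strict inequalities must be preserved, so they all hold for starting points in a neighborhood $U$ of $z+tg'$.

The candidates are therefore the iterates. Their last coordinate $\omega_k/\xi_k$ is periodic and, being close to $v_k$, nonconstant. ∎

### 4.2 Injective observation matrices

For injective $H$ and $x_0\in\operatorname{dom}\Psi_0$, write
$$\eta=\lambda_{\min}(H^\top H),\qquad\kappa=\frac{\|H\|^2}\eta,\qquad D_0=\sqrt{\frac{2(G(x_0)-\min G)}\eta}.$$
The quantity $D_0$ is the bound on the initial distance to the minimizer given by strong convexity.

**Theorem 3.**

*(i) For every $M$, every proper lower semicontinuous convex $\Psi_0$, and all admissible stepsizes,*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le\frac{2D_0}{\sqrt{\underline\gamma\eta}}.$$
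*If $\underline\gamma\ge\frac12\|H\|^{-2}$, the length is at most $2\sqrt{2\kappa}\,D_0$.*

*(ii) Let $M$ and $N$ be as in Theorem 1. There are $c_M,\kappa_M>0$ such that, for every $\kappa\ge\kappa_M$, some least squares problem on $[0,1]^N$ with condition number $\kappa$ has a feasible starting point for which $D_0\le1$ and, for all admissible stepsizes,*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\ge c_M\sqrt\kappa.$$

*Proof.* (i) Let $\hat x$ be the minimizer, and put $\Delta_k=G(x_k)-G(\hat x)$. The descent lemma, the definition of $\bar x_k$ and strong convexity give, for every $x$,
$$G(x_{k+1})\le G(\bar x_k)\le G(x)+\tfrac12(\gamma_k^{-1}-\eta)\|x-x_k\|^2.$$
Take $x=x_k+\gamma_k\eta(\hat x-x_k)$. Strong convexity along this segment cancels the quadratic term and yields $\Delta_k-\Delta_{k+1}\ge\gamma_k\eta\Delta_k$.

Since $x_{k+1}$ minimizes $G$ over an affine set containing $x_k$, we also have $\Delta_k-\Delta_{k+1}\ge\frac\eta2\|x_{k+1}-x_k\|^2$. As long as $\Delta_k>0$, it follows that
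$$\|x_{k+1}-x_k\|\le\sqrt{\frac2\eta}\,\frac{\Delta_k-\Delta_{k+1}}{\sqrt{\underline\gamma\eta\Delta_k}}\le\frac2{\sqrt{\underline\gamma\eta}}\sqrt{\frac2\eta}\,\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$
Summing proves (i).

(ii) Apply Proposition 1 with $\eta=\varepsilon=1/(t\kappa)$. The condition number is $\kappa$. Since $G\ge0$ and $G(x_0)\le2\varepsilon$, we have $D_0\le2$. By Lemma 3(ii), the length is at least
$$(T/\varepsilon-3)\,cr\sqrt\varepsilon\ge\tfrac12crT\sqrt{t\kappa}$$
for large $\kappa$. The parameters $t,T,r$ depend only on $M$. Rescaling by $1/8$ completes the proof. ∎

## 5. Application to $\ell_2$-$\ell_0$ restoration

Penalizing all differences between neighboring pixels does not always restore convergence.

**Corollary 1.** *Let $\psi(s)=\lambda\big(1-\max\{1-s^2,0\}^3\big)$, $\lambda>0$, be Tukey's potential. There are $H$, $y$ and a feasible start for a $7\times7$ image such that the proximal MM memory gradient algorithm of [Chouzenoux12], with data curvature $H^\top H$, does not converge on*
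$$\min_{x\in[0,2]^{49}}\ \tfrac12\|Hx-y\|^2+\sum_{i\sim j}\psi(|x_i-x_j|).$$
*This holds for every $J$ and all stepsizes allowed in that work, although no nonzero constant image lies in $\operatorname{Ker}H$.*

*Proof.* Place the nine unknowns of Theorem 1 at pairwise non-adjacent pixels. Observe every other pixel directly with value $2$, and initialize it at $2$.

At the iterates and projected forward points of Theorem 1, every neighboring difference is then zero or at least $1$ in magnitude. The penalty has zero gradient there. The majorant weight $\dot\psi(s)/s$ vanishes on every edge incident to one of the nine pixels.

By induction, the other pixels are constant on each search space, and the majorant restricted to that space is the original least squares function plus a constant. The upper bounds of the box were never active in Proposition 1, so enlarging them changes nothing. The trajectory is that of Theorem 1. ∎

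## 6. Conclusion

- A bounded domain and the Łojasiewicz inequality do not ensure convergence of proximal memory gradient iterates, even for convex least squares on a box.
- For injective $H$ and stepsizes of order $\|H\|^{-2}$, the length bound $O(\sqrt\kappa\,D_0)$ is optimal for every fixed memory. On a unit box of fixed dimension the length can grow like $\sqrt\kappa$, whereas that of Forward-Backward stays bounded.
- The non-convergence examples do not cover the experiments of [Chouzenoux12], whose majorants are uniformly positive definite on the box.

**Open questions.** The data in Theorems 1 and 2 are tuned, and the open set of starting points is obtained for a polytope rather than a box. I do not know whether non-convergence occurs for an open set of underdetermined box-constrained problems. The best dependence of $c_M$ on $M$ is also open.

## Bibliography

[Attouch13] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137, 2013.

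[Böhm22] A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. *Journal of Convex Analysis*, 29, 2022.

[Bolte07] J. Bolte, A. Daniilidis and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17, 2007.

[Bolte22] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

[Bolte24] J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. *Mathematics of Operations Research*, 49, 2024.

[Chouzenoux12] E. Chouzenoux, J.-C. Pesquet and A. Repetti. A memory gradient algorithm for non-convex regularization with applications to image restoration. *SIAM Conference on Imaging Science*, 2012.

[Chouzenoux13] E. Chouzenoux, A. Jezierska, J.-C. Pesquet and H. Talbot. A Majorize-Minimize subspace approach for $\ell_2$-$\ell_0$ image regularization. *SIAM Journal on Imaging Sciences*, 6, 2013. arXiv:1112.6272.

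[Chouzenoux16] E. Chouzenoux and J.-C. Pesquet. Convergence rate analysis of the Majorize-Minimize subspace algorithm. arXiv:1603.07301, 2016.

[Crowder72] H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM Journal of Research and Development*, 16, 1972.

[Daniilidis15] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 25, 2015.

[Fisher58] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.

[Gupta21] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[Kuruzov26] I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
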